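\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A fourth-moment criterion for the ODE description of online learning in sigmoidal networks with a random teacher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With Gaussian inputs in dimension $N$, online stochastic gradient descent (SGD) in a two-layer teacher-student network follows a closed ordinary differential equation (ODE) up to an error $O(N^{-1/2})$. It has been argued that only two moments of the inputs matter for this. We determine how far the Gaussian assumption can be relaxed. Let the inputs have any law on the sphere $|x|^2=N$ whose second-moment matrix $\Sigma$ has bounded operator norm, and put
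\[
\kappa=\|\Sigma-I\|_F^2/N+N\,\Ex\,(x\cdot x'/N)^4,
\]
where $x,x'$ are independent inputs. Take error-function networks of any fixed widths, with standard Gaussian first-layer weights for the teacher and the initial student, a non-zero initial second layer and a small constant learning rate. For \emph{every} such input law, we prove that the largest mean deviation of the order parameters from the ODE on a bounded time interval is at least $c(N^{-1/2}+\kappa)$ and at most $C(N^{-1/2}+\kappa\sqrt{\log(e+1/\kappa)})$. In this setting the ODE is therefore asymptotically exact if and only if $\kappa\to0$. Four-wise independent binary inputs give the Gaussian rate, three-wise independent ones can fail, and no training set of $P$ points gives an accuracy better than order $N/P$. The upper bound holds at every fixed learning rate and for every odd activation that is bounded together with its derivatives.
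\end{abstract}

Much of our quantitative understanding of how neural networks learn comes from models whose inputs are Gaussian noise. For a two-layer student trained online on the outputs of a two-layer teacher, this assumption reduces SGD to an ODE for a few order parameters~\cite{BS,SS,RB}. Goldt, Advani, Saxe, Krzakala and Zdeborov\'a~\cite[Thm.~1.1]{G19} bounded the error of this reduction by $C/\sqrt N$ and used it to study over-parameterised students.

They also report two experiments that their theorem does not cover. In one, the inputs are MNIST images; in the other, they come from a finite training set~\cite[Secs.~G.3 and G.4]{G19}. The first is explained there by the central limit theorem: the inputs enter only through their products with the weights, so two moments should determine the dynamics. At initialisation this reasoning is sound, because random projections of a high-dimensional law are close to Gaussian under weak conditions~\cite{Sud,DF}. Trained weights, however, are built from the inputs and adapt to their law.

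In this paper, we ask which input laws obey the ODE, and how accurately. We keep the teacher random and assume no independence between the coordinates of an input. The answer is governed by one number, which depends only on the overlap of two independent inputs.

The Gaussian theory has been extended to other scalings, losses and covariances~\cite{Veiga,BGJ,CPPS}. Beyond Gaussian inputs, Goldt et al.~\cite{G20,G22} conjectured that the local fields stay Gaussian during learning under a weak-correlation condition on the covariance. They proved Gaussianity for single-layer generators under conditions on the weights. Universality has also been proved for empirical risk minimisers~\cite{HL,MS}, while task-relevant higher cumulants are known to affect SGD~\cite{RIG}. Finite random training sets have been analysed by dynamical replica and mean-field methods~\cite{CS,Mig}.

The closest result to ours is due to Gheissari and Jagannath~\cite{GJ}. They prove that the ODE limit is universal for mixtures of \emph{product} measures with delocalised weights, and show by examples that localised weights and diffusive fluctuations are not universal. They allow deterministic weights, class means and unbounded activations, which we do not. In return, we allow arbitrary dependence between coordinates, and we bound the error from both sides for each individual law.

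We make four \textbf{main contributions}. All concern inputs of fixed norm with bounded covariance, Gaussian first-layer weights for the teacher and the initial student, and bounded time intervals.

\emph{(i) We prove a lower bound that holds for every input law.} For sigmoidal networks with standard initialisation and a small learning rate, the order parameters deviate from the ODE by at least a constant times $N^{-1/2}+\kappa$.

\emph{(ii) We prove an upper bound that matches it up to the square root of a logarithm.} The drift of the weights differs from its Gaussian form by $O(\sqrt\kappa)$, but this difference reaches the order parameters only at second order.

\emph{(iii) We obtain a necessary and sufficient condition.} In the setting of (i) with white inputs, the validity of the ODE, the Gaussianity of the local fields and the condition $\kappa\to0$ are equivalent.

\emph{(iv) We find how much data the Gaussian rate requires.} In the setting of (i), accuracy $O(N^{-1/2})$ needs a training set of order at least $N^{3/2}$ points, however they are chosen. A suitable set of order $N^{3/2}\sqrt{\log N}$ points is enough.

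\section{Online learning with dependent inputs}
\label{sec:setup}

We use the model of~\cite{G19}. The student has $K$ hidden units with weights $(v,w)$, and the teacher has $M$ hidden units with weights $(v^*,w^*)$. Put $n=K+M$, and let $W\in\RR^{n\times N}$ have rows $w_k/\sqrt N$ followed by $w_m^*/\sqrt N$. The \emph{local fields} of an input $x$ are $z=(\lambda,\rho)=Wx$. With output noise $\sigma\zeta$, define
\[
\Delta_0=\sum_k v_kg(\lambda_k)-\sum_m v_m^*g(\rho_m),\qquad \Delta=\Delta_0-\sigma\zeta .
\]
One step of SGD on the sample $(x^\mu,\zeta^\mu)$ is
\begin{equation}
\label{eq:sgd}
W^{\mu+1}=W^\mu+\frac1N\,G\,(x^\mu)^\top,\qquad v^{\mu+1}=v^\mu+\frac1N\,H .
\end{equation}
Here $G_k=-\eta v_kg'(\lambda_k)\Delta$ and $H_k=-\eta_vg(\lambda_k)\Delta$ for $k\le K$, and the last $M$ entries of $G$ vanish. Both vectors are evaluated at $(W^\mu x^\mu,v^\mu,\zeta^\mu)$. Soft Committee Machines are included by taking $\eta_v=0$.

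The \emph{order parameters} are $m^\mu=(\Omega^\mu,v^\mu)$, where
\[
\Omega^\mu=W^\mu(W^\mu)^\top=\begin{pmatrix}Q^\mu&R^\mu\\ (R^\mu)^\top&T\end{pmatrix}.
\]
Write $F^{(k)}(z,v)=\EE_\zeta G^{\otimes k}$, $F=F^{(1)}$ and $h=\EE_\zeta H$. Let $\langle\cdot\rangle_\Omega$ be the average over $z\sim\mathcal N(0,\Omega)$. In the time $\alpha=\mu/N$, the equations of motion of~\cite{BS,SS,RB} are
\begin{equation}
\label{eq:ode}
\dot\Omega=\langle\Psi\rangle_\Omega,\qquad \dot v=\langle h\rangle_\Omega,\qquad\text{where}\quad \Psi=Fz^\top+zF^\top+F^{(2)} .
\end{equation}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. Our assumptions are these:
\begin{description}
\item[(B1)] The inputs are i.i.d.\ with a law $\nu$ supported on $\{|x|^2=N\}$, and $\Sigma=\Ex_x\,xx^\top\preceq\Lambda I$, where $\Ex_x$ is the average over $\nu$. The $\zeta^\mu$ are i.i.d.\ standard normal and independent of the inputs.
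\item[(B2)] The function $g$ is smooth, and $g$ and each of its derivatives are bounded. Either $g$ is odd or $\nu$ is invariant under $x\mapsto-x$.
\item[(B3)] The columns of $W^0$ are i.i.d.\ $\mathcal N(0,\Omega_0/N)$ with $\Omega_0\succ0$, independently of the samples. The vectors $v^0,v^*$ are deterministic.
\item[(B4)] The model parameters $g,K,M,\Lambda,\Omega_0,v^0,v^*$, $\sigma\ge0$, $\eta>0$ and $\eta_v\ge0$ do not depend on $N$.
\end{description}
Under (B1) and (B3), the initial fields $W^0x$ are exactly $\mathcal N(0,\Omega_0)$ for every input $x$. Any systematic departure from the Gaussian theory is therefore produced by learning.

For independent $x,x'\sim\nu$, define
\begin{equation}
\label{eq:kappa}
t(x,x')=\frac{x\cdot x'}{N},\qquad \gamma_j=N\,\Ex_{x,x'}\,t^j,\qquad \kappa=(\gamma_2-1)+\gamma_4 .
\end{equation}
Since $\tr\Sigma=N$, we have $\gamma_2-1=|\Sigma-I|^2/N$. Jensen's inequality and $|t|\le1$ give $1/N\le\gamma_4\le\kappa\le2\Lambda$.

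Let $m(\alpha)$ solve~\eqref{eq:ode} with $m(0)=(\Omega_0,v^0)$. As in~\cite{G19}, we measure the accuracy of the ODE by
\[
D_N(\tau)=\max_{0\le\mu\le N\tau}\EE\,|m^\mu-m(\mu/N)| .
\]
We also compare the error $\epsilon^\mu=\frac12\Ex_x\Delta_0^2$ after $\mu$ steps with its prediction $\epsilon_g(\alpha)=\frac12\langle\Delta_0^2\rangle$, evaluated at $m(\alpha)$.

\begin{theorem}[Upper bound]
\label{thm:upper}
Assume (B1)--(B4) and fix $\tau>0$. There is a constant $C$, depending only on $\tau$ and the model parameters, such that
\[
D_N(\tau)+\max_{0\le\mu\le N\tau}\EE\,|\epsilon^\mu-\epsilon_g(\mu/N)|\le C\Big(\frac1{\sqrt N}+\kappa\sqrt{\log(e+1/\kappa)}\Big).
\]
\end{theorem}

The lower bound concerns the sigmoidal networks of~\cite{G19}, with the standard normal first-layer weights used there.

\begin{theorem}[Lower bound]
\label{thm:lower}
Assume (B1)--(B4), with $g(y)=\erf(y/\sqrt2)$, $\Omega_0=I$ and $v^0\ne0$. There is $\eta_0>0$, depending only on the other model parameters, with the following property. For every $\eta\in(0,\eta_0]$ and $\tau>0$ there is $c>0$ such that, for all $N$ and all $\nu$ satisfying (B1),
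\[
D_N(\tau)\ge c\Big(\frac1{\sqrt N}+\kappa\Big).
\]
\end{theorem}

The term $N^{-1/2}$ here comes from the fluctuations of the initial overlaps. The substance of the theorem is the term $\kappa$: no choice of the higher moments of $\nu$ can cancel it. We show that, to leading order in time and learning rate, $\gamma_2-1,\gamma_4,\gamma_6,\dots$ all push the norm of a student weight vector in the same direction.

\begin{corollary}
\label{cor:iff}
In the setting of Theorem~\ref{thm:lower}, fix $\eta\le\eta_0$ and $\tau>0$, and take a sequence of input laws with $N\to\infty$. Then $D_N(\tau)\to0$ if and only if $\kappa\to0$. If $\Sigma=I$, these conditions are also equivalent to asymptotic Gaussianity of the local fields:
\begin{equation}
\label{eq:gep}
\max_{0\le\mu\le N\tau}\EE\,\big|\Ex_x\psi(W^\mu x)-\langle\psi\rangle_{\Omega^\mu}\big|\to0\qquad\text{for every }\psi\in C_c^\infty(\RR^n).
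\end{equation}
\end{corollary}

The proofs are in Secs.~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:cor} of the supplemental material. To interpret the criterion, note that step $\mu$ moves the fields of a test input $x$ by $G\,t(x,x^\mu)$. Since $|t|\le1$ and $\gamma_2\le\Lambda$, we have $\gamma_4\to0$ exactly when $N\Ex[t^2\mathbf 1_{|t|>\varepsilon}]\to0$ for every $\varepsilon>0$. This is Lindeberg's condition for the sum over \emph{training steps}, whereas the two-moment argument considers the sum over input coordinates.

\section{Accuracy of the ODE for structured inputs and finite training sets}
\label{sec:examples}

We now evaluate the bounds for several input laws, always in the setting of Theorem~\ref{thm:lower} with $\eta\le\eta_0$.

\paragraph{Limited independence.}
If $\Sigma=I$ and $\Ex_x(u\cdot x)^4\le C|u|^4$ for all $u$, then $\kappa\le C/N$, so $D_N(\tau)$ is of order $N^{-1/2}$. This covers the uniform law on the sphere and every law on $\{\pm1\}^N$ with unbiased, four-wise independent coordinates. Three-wise independence does not suffice. For $N\ge4$ a power of two, take a uniformly chosen row of the Sylvester--Hadamard matrix with a random sign. Its coordinates are unbiased and three-wise independent, but $\kappa=1$, so $D_N(\tau)$ stays bounded away from zero.

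\paragraph{Unions of subspaces.}
The ODE can fail even when no sample is ever repeated. Let $d\ge2$ divide $N$, and split $\RR^N$ into $N/d$ orthogonal subspaces of dimension $d$. Choose one uniformly, and draw $x$ uniformly from its sphere of radius $\sqrt N$. Then $\Sigma=I$ and
\[
\kappa=N\cdot\frac dN\cdot\frac{3}{d(d+2)}=\frac3{d+2}.
\]
The ODE is thus asymptotically exact if and only if $d\to\infty$. For $d\asymp N^a$ with $0<a<1/2$, we get $D_N(\tau)=N^{-a+o(1)}$. Every exponent below the Gaussian one therefore occurs for white inputs.

\paragraph{Finite training sets.}
Let $\nu$ be supported on $P$ points. For $\sigma=0$, the process~\eqref{eq:sgd} is multi-pass SGD with replacement. For $\sigma>0$, the output noise is redrawn at each visit.

\begin{corollary}
Every law that satisfies (B1) and is supported on $P$ points has
\[
D_N(\tau)\ge c\big(N^{-1/2}+N/P\big).
\]
For every multiple $P$ of $N$, there is a set of $P$ points whose uniform law has $\Sigma=I$ and
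\[
D_N(\tau)\le C\big(N^{-1/2}+(N/P)\sqrt{\log(e+P/N)}\big).
\]
\end{corollary}

\begin{proof}
We have $\gamma_4\ge N\Pr(x=x')\ge N/P$, so the first claim follows from Theorem~\ref{thm:lower}. For the second, take $P/N$ independent, uniformly random orthonormal bases, scaled by $\sqrt N$. Their union has $\Sigma=I$, and the mean of $\gamma_4$ is at most $N/P+3/N$. Choose a realisation with $\kappa\le N/P+3/N$ and apply Theorem~\ref{thm:upper}, using $1/\kappa\le\min(P/N,N)$.
\end{proof}

The ratio $N/P$ is the order of the fraction of steps that revisit a sample under uniform sampling. The corollary shows that whitening, reweighting or designing the training set cannot remove an error of this size. It also gives contribution (iv).

\paragraph{Discussion.}
Two moments of the inputs do not determine the learning dynamics, even with a random teacher. By Corollary~\ref{cor:iff}, identity covariance does not even ensure that the local fields remain Gaussian. What must be checked is the fourth moment of the overlap, which can be computed from the Gram matrix of a data set without training a network.

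Our bounds leave a gap of $\sqrt{\log(e+1/\kappa)}$ in the term $\kappa$. It comes from one truncation in Sec.~\ref{sec:closing}, and we do not know whether it is needed. The lower bound is proved only for small learning rates. Finally, both theorems take a fixed horizon $\tau$, so they make no statement about training times $\alpha$ that grow with $N$.

\appendix
\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large SUPPLEMENTAL MATERIAL\end{center}

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

\subsection{Strategy}

We compare the local fields with a linear Gaussian diffusion whose covariance solves the ODE. The comparison uses four \emph{defects} $e_0,\dots,e_3$, which measure how far the averages $\Ex_x[\psi(Wx)x^{\otimes k}]$ are from their leading Gaussian form. We first show that $e_1,e_2,e_3$ are $O(\sqrt\kappa)$. The fluctuations of each are controlled by the next one, and the chain stops at order four. We then show that the drift of the scalar defect $e_0$ consists of products of two tensor defects and a remainder $O(\kappa)$. Hence $e_0=O(\kappa)$, which closes the equations for the order parameters.

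Transporting a test function backwards along the limiting process is the method of Lindeberg and Trotter~\cite{Tro}, also familiar from weak error analysis~\cite{TT}. The defect $e_1$ is related to the near-linearity of conditional means for random projections~\cite{HaLi}. We use Mehler's formula, Burkholder's inequality in Hilbert space and the discrete Gr\"onwall lemma without further comment.

\subsection{Notation and reductions}
\label{sec:prelim}

Constants, including those in $O(\cdot)$, do not depend on $N$, $\nu$ or the step $s\le N\tau$. They are uniform for $\eta$ in any bounded interval. We write $(\cdot,\cdot)$ for the Euclidean inner product of tensors and $\|Y\|_2=(\EE|Y|^2)^{1/2}$. The symbol $\EE_s$ is the conditional expectation given everything before the sample $(x^s,\zeta^s)$ is drawn.

\paragraph{Symmetry.}
If $g$ is odd, the update~\eqref{eq:sgd} is invariant under $(x,\zeta)\mapsto(-x,-\zeta)$. Symmetrising $\nu$ then changes neither the law of SGD nor $\Sigma$, $\kappa$ and $\epsilon^\mu$. So we assume that $\nu$ is symmetric, which gives $\gamma_j=0$ for odd $j$.

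\paragraph{The ODE.}
Gaussian integration by parts turns the first equation in~\eqref{eq:ode} into
\begin{equation}
\label{eq:lin}
\dot\Omega=A\Omega+\Omega A^\top+\Gamma,\qquad A_{ij}=\langle\partial_jF_i\rangle_\Omega,\qquad\Gamma=\langle F^{(2)}\rangle_\Omega\succeq0 .
\end{equation}
The derivative of $\Omega\mapsto\langle\psi\rangle_\Omega$ is $\frac12\langle\nabla^2\psi\rangle_\Omega$, so the vector field is locally Lipschitz. Since $|\dot v|\le C(1+|v|)$, the quantities $v,A,\Gamma$ are bounded on $[0,\tau]$. By~\eqref{eq:lin}, $\Omega$ stays bounded and uniformly positive definite. The solution therefore exists on $[0,\tau]$, and $A,\Gamma$ are Lipschitz in time. We write $\Omega_s,\bar v_s,A_s,\Gamma_s,\langle\cdot\rangle_s$ for these objects at time $s/N$, and set $X^s=\Omega^s-\Omega_s$.

\paragraph{Bounded second layer.}
We have $|v^{s+1}|\le|v^s|+C(1+|v^s|+|\zeta^s|)/N$. Outside an event of probability $e^{-cN}$, the sum $\sum_{s<N\tau}|\zeta^s|$ is at most $2N(\tau+1)$. Then all $v^s$ lie in a fixed ball, which we take to contain the ODE trajectory too. In $G$, $H$ and $\Delta_0$, replace $v$ by its projection onto this ball.

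In both the original and the modified process, $m^s$ and $\epsilon^s$ have second moments at most polynomial in $N$, by the triangle inequality in~\eqref{eq:sgd}. The replacement thus changes the expectations in our theorems by $O(1/N)$, and we make it from now on. As a result,
\[
|G|\le C\eta(1+|\zeta|),\qquad |H|\le C(1+|\zeta|).
\]
Moreover, $\eta^{-k}F^{(k)}$ for $k\le3$ and $h$ are bounded and Lipschitz in $v$, uniformly in $z$.

\paragraph{Moment operators.}
For $k\ge1$, define $S_k:L^2(\nu)\to(\RR^N)^{\otimes k}$ by
\[
S_kf=N^{(1-k)/2}\,\Ex_x[f(x)x^{\otimes k}],\qquad\text{so that}\quad (S_k^*S_kf)(x)=N\Ex_{x'}[t(x,x')^kf(x')].
\]
These operators act entry by entry on vector- or tensor-valued $f$. Each has norm at most $\sqrt\Lambda$. For $k=1$ this follows from $S_1S_1^*=\Sigma$. For $k\ge2$ it follows from the Schur test, since $N\Ex_{x'}|t|^k\le x^\top\Sigma x/N\le\Lambda$.

Put $\iota=I_N/\sqrt N$ and $\gamma(x)=N\Ex_{x'}t(x,x')^4$. Then
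\begin{equation}
\label{eq:facts}
|\iota|=1,\qquad S_2^*\iota=1,\qquad 0\le\gamma(x)\le\Lambda,\qquad\Ex_x\gamma(x)=\gamma_4 .
\end{equation}
Writing $Zx'$ for the contraction of the last index of a tensor $Z$ with $x'$, we also have
\begin{equation}
\label{eq:raise}
S_k[f\,t(\cdot,x')]=N^{-1/2}(S_{k+1}f)x',\qquad \Ex_{x'}|Zx'|^2\le\Lambda|Z|^2 .
\end{equation}

The increment of $W^s$ has norm at most $C(1+|\zeta^s|)/\sqrt N$. Its conditional mean is $N^{-1}S_1F(W^s\cdot,v^s)$, which has norm $O(1/N)$. Burkholder's inequality therefore gives
\begin{equation}
\label{eq:W4}
\EE|W^s|^4\le C .
\end{equation}

\paragraph{Defects.}
Call a family of smooth functions $\RR^n\to\RR$ \emph{tame} if its values at the origin are bounded and, for each $j\ge1$, its derivatives of order $j$ are bounded uniformly on $\RR^n$ and over the family. Every estimate below for tame $\psi$ is uniform over tame families. Define
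\begin{align*}
e_0^s(\psi)&=\Ex_x\psi(W^sx)-\langle\psi\rangle_s-\tfrac12\big(\langle\nabla^2\psi\rangle_s,X^s\big),\\
e_1^s(\psi)&=S_1\psi(W^s\cdot)-(W^s)^\top\langle\nabla\psi\rangle_s,\\
e_2^s(\psi)&=S_2\psi(W^s\cdot)-\langle\psi\rangle_s\,\iota,\\
e_k^s(\psi)&=S_k\psi(W^s\cdot)\qquad(k=3,4).
\end{align*}
The last one needs no dynamical argument, because $t^4\ge0$ gives
\begin{equation}
\label{eq:e4}
|e_4^s(\psi)|\le\sqrt{\gamma_4}\,\sup|\psi| .
\end{equation}
The defects that drive SGD are
\begin{gather*}
\cE_1^s=S_1F(W^s\cdot,v^s)-A_sW^s,\qquad \cE_2^s=S_2F^{(2)}(W^s\cdot,v^s)-\Gamma_s\otimes\iota,\\
\cE_3^s=S_3F^{(3)}(W^s\cdot,v^s).
\end{gather*}
They satisfy
\begin{equation}
\label{eq:EE}
|\cE_k^s|\le C(1+|W^s|),\qquad \big|\cE_k^s-e_k^s\big(F^{(k)}(\cdot,\bar v_s)\big)\big|\le C\eta^k|v^s-\bar v_s| .
\end{equation}

\subsection{The defects at initialisation}

Put $\hat\gamma_2=\gamma_2-1$, and $\hat\gamma_j=\gamma_j$ for the other $j\ge1$. Since $|t|\le1$ and $\nu$ is symmetric, $0\le\hat\gamma_j\le\kappa$. Let $\psi^{[j]}$ be the Hermite component of degree $j$ of $\psi$ with respect to $\mathcal N(0,\Omega_0)$.

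\begin{lemma}
\label{l:init}
For tame $\psi,\chi$ and $k=1,2,3$,
\begin{equation}
\label{eq:init}
\EE\big(e_k^0(\psi),e_k^0(\chi)\big)=\sum_{j\ge0}\hat\gamma_{j+k}\,\langle\psi^{[j]}\chi^{[j]}\rangle_0 .
\end{equation}
In particular $\|e_k^0(\psi)\|_2^2\le\kappa\langle\psi^2\rangle_0$. Moreover, $\EE e_0^0(\psi)=0$ and $\|e_0^0(\psi)\|_2^2\le\kappa\langle\psi^2\rangle_0/N$.
\end{lemma}

\begin{proof}
The variable $\psi^{[j]}(W^0x)$ belongs to the $j$th Wiener chaos of $W^0$, so different degrees are orthogonal. The vectors $W^0x$ and $W^0x'$ have covariance $\Omega_0$ and cross-covariance $t\Omega_0$. Mehler's formula gives
\[
\EE\,\psi^{[j]}(W^0x)\chi^{[j]}(W^0x')=t^j\langle\psi^{[j]}\chi^{[j]}\rangle_0 .
\]
Multiplying by $Nt^k$ and averaging proves~\eqref{eq:init} with $S_k$ in place of $e_k^0$ and $\gamma$ in place of $\hat\gamma$.

The terms subtracted in $e_1^0,e_2^0$ affect only the chaos with $j+k=2$. That component becomes
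\[
(\Sigma-I)(W^0)^\top\langle\nabla\psi\rangle_0\quad(k=1),\qquad \langle\psi\rangle_0(\Sigma-I)/\sqrt N\quad(k=2).
\]
In both cases $|\Sigma|^2/N=\gamma_2$ is replaced by $|\Sigma-I|^2/N=\hat\gamma_2$.

In $e_0^0$, the component of degree zero is removed, and that of degree two becomes $\frac12(\langle\nabla^2\psi\rangle_0,W^0(\Sigma-I)(W^0)^\top)$. This Gaussian quadratic form has mean zero and variance $\hat\gamma_2\langle(\psi^{[2]})^2\rangle_0/N$. Hence $\|e_0^0(\psi)\|_2^2=N^{-1}\sum_{j\ge1}\hat\gamma_j\langle(\psi^{[j]})^2\rangle_0$.
\end{proof}

\subsection{Mean increment of a test function}

Consider the diffusion $dZ=A(\alpha)Z\,d\alpha+\Gamma(\alpha)^{1/2}d\mathsf B$, where $\mathsf B$ is a Brownian motion. Its generator is $\mathcal L_\alpha\psi=(Az,\nabla\psi)+\frac12(\Gamma,\nabla^2\psi)$. By~\eqref{eq:lin}, it has law $\mathcal N(0,\Omega(\alpha))$ when started from $\mathcal N(0,\Omega_0)$.

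Fix a final step $\mu$, put $\alpha=\mu/N$, and let $\psi$ be tame. For $s\le\mu$ define
\[
\psi_s(z)=\EE[\psi(Z_{\mu/N})\mid Z_{s/N}=z]=\EE\,\psi(U_sz+\xi_s).
\]
Here $\xi_s$ is a centred Gaussian vector with bounded covariance. The matrices $U_s$ are bounded and satisfy $U_s=U_{s+1}(I+A_s/N)+O(N^{-2})$. Thus the $\psi_s$ form a tame family, as do their derivatives of any fixed order.

Set $b_s=\langle\nabla\psi_s\rangle_s=U_s^\top b_\mu$ and $B_s=\langle\nabla^2\psi_s\rangle_s=U_s^\top B_\mu U_s$. Then
\begin{equation}
\label{eq:transport}
\begin{gathered}
\langle\psi_s\rangle_s=\langle\psi\rangle_\mu,\qquad b_s=b_{s+1}+N^{-1}A_s^\top b_{s+1}+O(N^{-2}),\\
B_s=B_{s+1}+N^{-1}(A_s^\top B_{s+1}+B_{s+1}A_s)+O(N^{-2}).
\end{gathered}
\end{equation}
Because $\Omega_{s+1}-\Omega_s=O(1/N)$, we also have
\begin{equation}
\label{eq:shift}
b_{s+1}=\langle\nabla\psi_{s+1}\rangle_s+O(1/N),\qquad B_{s+1}=\langle\nabla^2\psi_{s+1}\rangle_s+O(1/N).
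\end{equation}
Applying $\mathcal L$ once or twice to a tame function gives $O(1+|z|)$ or $O(1+|z|^2)$, respectively. The backward Kolmogorov equation therefore yields
\begin{gather}
\psi_s-\psi_{s+1}=N^{-1}\mathcal L_{s/N}\psi_{s+1}+O\big(N^{-2}(1+|z|^2)\big),\label{eq:back}\\
|\psi_s-\psi|+|\nabla\psi_s-\nabla\psi|\le C\alpha(1+|z|).\label{eq:short}
\end{gather}

\begin{lemma}
\label{l:drift}
Let $f_s(x)=\psi_s(W^sx)$ and $z=W^sx$. For $s<\mu$,
\begin{equation}
\label{eq:drift}
N\EE_s[f_{s+1}(x)-f_s(x)]=\sum_{k=1}^3\frac1{k!}\big(\nabla^k\psi_{s+1}(z),(S_k^*\cE_k^s)(x)\big)+O\Big(\eta^4\gamma(x)+\frac{1+|z|^2}{N}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $W^{s+1}x=z+Gt$ with $t=t(x,x^s)$. Expand $\psi_{s+1}(z+Gt)$ to third order. The conditional mean of the remainder is $O(\eta^4\gamma(x)/N)$. The coefficients are $N\EE_s[G^{\otimes k}t^k]=(S_k^*S_kF^{(k)}(W^s\cdot,v^s))(x)$, which for $k=1,2,3$ equal
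\[
A_sz+(S_1^*\cE_1^s)(x),\qquad\Gamma_s+(S_2^*\cE_2^s)(x),\qquad(S_3^*\cE_3^s)(x).
\]
The terms $A_sz$ and $\Gamma_s$ produce $\mathcal L_{s/N}\psi_{s+1}(z)$, which cancels by~\eqref{eq:back}.
\end{proof}

\subsection{Second moments of the tensor defects}

\begin{lemma}
\label{l:tensor}
For tame $\psi$, $k=1,2,3$ and $\alpha=\mu/N\le\tau$,
\begin{gather}
\|e_k^\mu(\psi)\|_2\le C\sqrt\kappa,\qquad\|\cE_k^\mu\|_2\le C\eta^k\sqrt\kappa,\label{eq:tensor}\\
\|e_k^\mu(\psi)-e_k^0(\psi)\|_2+\|v^\mu-\bar v_\mu\|_2\le C\sqrt{\alpha\kappa}.\label{eq:cont}
\end{gather}
\end{lemma}

\begin{proof}
Put
\[
u_s=\|v^s-\bar v_s\|_2+\sum_{k=1}^3\|\cE_k^s\|_2,\qquad\bar u_\mu=\sqrt\kappa+\frac1N\sum_{s<\mu}u_s .
\]
Fix $k$ and consider $Y_s=e_k^s(\psi_s)$, so that $Y_\mu=e_k^\mu(\psi)$.

\emph{Drift.} By~\eqref{eq:facts}, $\Ex_x\gamma(x)^2\le\Lambda\kappa$. Also $\Ex_x|z|^4\le N|W^s|^2\,\Ex_x|z|^2\le\Lambda N|W^s|^4$. The $L^2(\nu)$ norm of the right side of~\eqref{eq:drift} is thus at most
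\[
C\Big(\sum_{j=1}^3|\cE_j^s|+\sqrt\kappa+\frac{1+|W^s|^2}{\sqrt N}\Big),
\]
and this bounds $N$ times the drift of $S_kf_s$. For $k=2$, the term subtracted in $Y_s$ is constant in $s$. For $k=1$ it is $(W^s)^\top b_s$. Since $\EE_sW^{s+1}=W^s+(A_sW^s+\cE_1^s)/N$, Eq.~\eqref{eq:transport} shows that its drift is $N^{-1}(\cE_1^s)^\top b_{s+1}+O(|W^s|/N^2)$. Using~\eqref{eq:W4} and $\kappa\ge1/N$, we obtain in all three cases
\[
\|\EE_sY_{s+1}-Y_s\|_2\le C(u_s+\sqrt\kappa)/N .
\]

\emph{Fluctuations.} Up to a term known before step $s$, the variable $Y_{s+1}$ equals
\[
S_k\big[\psi_{s+1}(z+Gt)-\psi_{s+1}(z)\big]-\mathbf 1_{k=1}\,N^{-1}(b_{s+1},G)\,x^s .
\]
Expand to first order in $Gt$ and use~\eqref{eq:raise} and~\eqref{eq:shift}. The expression becomes
\[
N^{-1/2}\sum_{i=1}^nG_i\,Z_ix^s+S_k\big[O(|G|^2t^2)\big],\qquad Z_i=e_{k+1}^s(\partial_i\psi_{s+1})+O(1/N).
\]
The moments of $G$ given the past and $x^s$ are bounded, and $\Ex_{x,x'}t^4=\gamma_4/N$. Hence
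\[
\|Y_{s+1}-\EE_sY_{s+1}\|_2^2\le\frac CN\Big(\kappa+\sum_i\|e_{k+1}^s(\partial_i\psi_{s+1})\|_2^2\Big).
\]
Summing the drifts and the orthogonal martingale increments gives
\begin{equation}
\label{eq:Y}
\|Y_\mu-Y_0\|_2\le\frac CN\sum_{s<\mu}(u_s+\sqrt\kappa)+C\sqrt\alpha\Big(\sqrt\kappa+\max_{s<\mu,\,i}\|e_{k+1}^s(\partial_i\psi_{s+1})\|_2\Big).
\end{equation}

\emph{Closing the chain.} Lemma~\ref{l:init} gives $\|Y_0\|_2\le C\sqrt\kappa$. Starting from~\eqref{eq:e4}, apply~\eqref{eq:Y} with $k=3$, then $k=2$, then $k=1$. As $\bar u_\mu$ is non-decreasing, this proves
\begin{equation}
\label{eq:ubar}
\|e_k^\mu(\psi)\|_2\le C\bar u_\mu\qquad(k=1,2,3)
\end{equation}
for every tame family.

For the second layer, \eqref{eq:facts} gives $\Ex_x\chi(W^sx)-\langle\chi\rangle_s=(e_2^s(\chi),\iota)$. Apply this to the entries $\chi$ of $h(\cdot,\bar v_s)$. The martingale increments of $v^s$ have second moment $O(N^{-2})$, and the Euler error of the ODE is $O(N^{-2})$ per step. Therefore
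\begin{equation}
\label{eq:v}
\|v^\mu-\bar v_\mu\|_2\le\frac CN\sum_{s<\mu}(u_s+\bar u_s)+C\sqrt{\alpha/N}.
\end{equation}
Equations~\eqref{eq:EE}, \eqref{eq:ubar} and~\eqref{eq:v} give $u_\mu\le C\bar u_\mu$, so $u_\mu+\bar u_\mu\le C\sqrt\kappa$ by Gr\"onwall's lemma. This proves~\eqref{eq:tensor}. The factor $\eta^k$ there follows from~\eqref{eq:EE}, because the entries of $\eta^{-k}F^{(k)}(\cdot,\bar v_s)$ are tame.

The right sides of~\eqref{eq:Y} and~\eqref{eq:v} are now $O(\sqrt{\alpha\kappa})$. Finally, $\|Y_0-e_k^0(\psi)\|_2\le C\alpha\sqrt\kappa$ by~\eqref{eq:short} and Lemma~\ref{l:init}. This proves~\eqref{eq:cont}.
\end{proof}

\subsection{The scalar defect is of second order}

Define the linear functional
\begin{equation}
\label{eq:Theta}
\Theta(\psi)=\EE\big(e_1^0(\nabla\psi),\cE_1^0\big)=\sum_{j\text{ odd}}\hat\gamma_{j+1}\sum_{i=1}^n\big\langle(\partial_i\psi)^{[j]}\,F_i(\cdot,v^0)^{[j]}\big\rangle_0 .
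\end{equation}
The second form is~\eqref{eq:init}. It shows that $|\Theta(\psi)|\le C\eta\kappa\sup|\nabla\psi|$.

\begin{lemma}
\label{l:scalar}
For tame $\psi$ and $\alpha=\mu/N\le\tau$, we have $\EE|e_0^\mu(\psi)|\le C\kappa$ and
\begin{equation}
\label{eq:expansion}
\EE\,e_0^\mu(\psi)=\alpha\,\Theta(\psi)+O\big(\eta^2\alpha\kappa+\alpha^{3/2}\kappa+1/N\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_s=e_0^s(\psi_s)=\Ex_xf_s-\langle\psi\rangle_\mu-\frac12(B_s,X^s)$. With $z^s=W^sx^s$, the normalisation $|x^s|^2=N$ gives the exact identity
\begin{equation}
\label{eq:Omega}
\Omega^{s+1}-\Omega^s=N^{-1}\big(G(z^s)^\top+z^sG^\top+GG^\top\big).
\end{equation}

\emph{Drift.} Take conditional means in~\eqref{eq:Omega} and subtract~\eqref{eq:lin}:
\[
N\EE_s[X^{s+1}-X^s]=A_sX^s+X^sA_s^\top+\cE_1^s(W^s)^\top+W^s(\cE_1^s)^\top+(\cE_2^s,\iota)+O(1/N).
\]
The pairing with $\iota$ is taken over the two input indices. By~\eqref{eq:transport}, the terms containing $A_s$ cancel in the drift of $\frac12(B_s,X^s)$. That drift, multiplied by $N$, is
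\[
(B_{s+1}W^s,\cE_1^s)+\tfrac12(B_{s+1}\otimes\iota,\cE_2^s)+O\big((1+|W^s|^2)/N\big).
\]
Averaging the main term of~\eqref{eq:drift} over $x$ gives $\sum_k\frac1{k!}(S_k\nabla^k\psi_{s+1}(W^s\cdot),\cE_k^s)$. We subtract the previous display and use~\eqref{eq:shift} and the first bound in~\eqref{eq:EE}. The result is the central identity of the proof:
\begin{equation}
\label{eq:key}
N\EE_s[Y_{s+1}-Y_s]=\sum_{k=1}^3\frac1{k!}\big(e_k^s(\nabla^k\psi_{s+1}),\cE_k^s\big)+O\Big(\eta^4\kappa+\frac{1+|W^s|^2}N\Big).
\end{equation}
By Lemma~\ref{l:tensor} and the Cauchy--Schwarz inequality, the $k$th term has mean absolute value at most $C\eta^k\kappa$.

\emph{Fluctuations.} Up to a term known before step $s$, the variable $Y_{s+1}$ equals
\[
\Ex_x\big[\psi_{s+1}(z+Gt)-\psi_{s+1}(z)\big]-N^{-1}\big(G^\top B_{s+1}z^s+\tfrac12G^\top B_{s+1}G\big).
\]
Expand to second order, and use~\eqref{eq:shift} and $\Ex_x|t|^3\le\sqrt{\Lambda\gamma(x^s)}/N$. The expression becomes
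\[
\frac1N\sum_{k=1}^2\frac1{k!}\Big(G^{\otimes k},\big(S_k^*e_k^s(\nabla^k\psi_{s+1})\big)(x^s)\Big)+O\Big(\frac{|G|^3\sqrt{\gamma(x^s)}}N+\frac{|G||z^s|+|G|^2}{N^2}\Big).
\]
By Lemma~\ref{l:tensor}, its second moment is $O(\kappa/N^2)$. The martingale part of $Y_\mu$ thus has norm $O(\sqrt{\kappa/N})$, and so does $Y_0$ by Lemma~\ref{l:init}. Since $1/N\le\kappa$, summing~\eqref{eq:key} proves $\EE|Y_\mu|\le C\kappa$.

\emph{Short times.} Both $Y_0$ and the martingale have mean zero. The terms $k=2,3$ and the remainder in~\eqref{eq:key} contribute $O(\eta^2\alpha\kappa+1/N)$ to $\EE Y_\mu$. For $k=1$, Eqs.~\eqref{eq:EE}, \eqref{eq:short} and~\eqref{eq:cont}, together with Lemma~\ref{l:init} and $|\bar v_s-v^0|\le C\alpha$, give
\[
\|e_1^s(\nabla\psi_{s+1})-e_1^0(\nabla\psi)\|_2+\|\cE_1^s-\cE_1^0\|_2\le C\sqrt{\alpha\kappa}.
\]
The mean of that term is therefore $\Theta(\psi)+O(\sqrt\alpha\,\kappa)$. Summing over $s<\mu$ proves~\eqref{eq:expansion}.
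\end{proof}

\subsection{Completing the argument}
\label{sec:closing}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The matrix $\Psi$ contains the functions $\varphi(z)=z_jF_i(z,\bar v_s)$, which need not be tame, so we truncate them. Choose a smooth, compactly supported $\theta$ with $\theta(y)=y$ on $[-2,2]$. Choose a smooth $\omega\ge0$ that vanishes on $[-1,1]$ and equals $|y|$ for $|y|\ge2$. For $\ell\ge1$ put
\[
\varphi_\ell(z)=\ell\,\theta(z_j/\ell)F_i(z,\bar v_s),\qquad\omega_\ell(z)=\ell\,\omega(z_j/\ell).
\]
The families $\varphi_\ell/\ell$ and $\omega_\ell$ are tame, and $|\varphi-\varphi_\ell|\le C\omega_\ell$. The functions $\varphi-\varphi_\ell$ and $\omega_\ell$ vanish for $|z_j|\le\ell$, and they and their second derivatives are $O(1+|z|)$. The Gaussian averages that appear in their defects are hence $O(e^{-c\ell^2})$. It follows that
\begin{align*}
|e_0^s(\varphi-\varphi_\ell)|&\le C\Ex_x\omega_\ell(W^sx)+Ce^{-c\ell^2}(1+|X^s|)\\
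&\le C|e_0^s(\omega_\ell)|+Ce^{-c\ell^2}(1+|X^s|).
\end{align*}
Lemma~\ref{l:scalar} now gives $\EE|e_0^s(\varphi)|\le C\ell\kappa+Ce^{-c\ell^2}$. Take $\ell$ to be a large constant times $\sqrt{\log(e+1/\kappa)}$. Then $\EE|e_0^s(\varphi)|\le C\ell\kappa$.

Let $d_s=\EE|m^s-m(s/N)|$, and let $\chi(z,v)$ be an entry of $\Psi$ or $h$, or the function $\frac12\Delta_0^2$. Replacing $v^s$ by $\bar v_s$ changes $\Ex_x\chi(W^sx,v^s)$ by at most
\[
C\min(1,|v^s-\bar v_s|)(1+|W^s|)\le C(|v^s-\bar v_s|+|X^s|),
\]
since $|W^s|^2=\tr\Omega^s\le C(1+|X^s|)$. By the definition of $e_0^s$,
\begin{equation}
\label{eq:compare}
\Ex_x\chi(W^sx,v^s)-\langle\chi(\cdot,\bar v_s)\rangle_s=e_0^s\big(\chi(\cdot,\bar v_s)\big)+O\big(|m^s-m(s/N)|\big).
\end{equation}
The mean absolute value of~\eqref{eq:compare} is at most $C(\ell\kappa+d_s)$.

By~\eqref{eq:sgd} and~\eqref{eq:Omega}, each entry of $m^s-m(s/N)$ has a drift equal to $1/N$ times an expression~\eqref{eq:compare}, plus $O(N^{-2})$. Its martingale increments have second moment $O(N^{-2})$. Also $d_0\le C/\sqrt N$ by (B3). Therefore
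\[
d_\mu\le\frac C{\sqrt N}+C\ell\kappa+\frac CN\sum_{s<\mu}d_s .
\]
Gr\"onwall's lemma gives the bound on $D_N(\tau)$. Taking $\chi=\frac12\Delta_0^2$ in~\eqref{eq:compare} gives the bound on $\epsilon^\mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

Now $g(y)=\erf(y/\sqrt2)$ and $\Omega_0=I$. Fix a unit $k$ with $v_k^0\ne0$. We follow its squared norm $Q_{kk}$, because its drift needs no truncation. Indeed, $g''(y)=-yg'(y)$ gives
\begin{equation}
\label{eq:Psikk}
\eta^{-1}\Psi_{kk}=2v_kg''(\lambda_k)\Delta_0+\eta\,v_k^2g'(\lambda_k)^2(\Delta_0^2+\sigma^2),
\end{equation}
and these functions are tame for bounded $v$ and $\eta$. Let $\phi=v_kg''(\lambda_k)\Delta_0$, evaluated at $v=v^0$.

\subsection{All overlap moments act with the same sign}

\begin{lemma}
\label{l:sign}
There is $c_0>0$, depending only on $v^0$ and $v^*$, such that $\Theta(\phi)\ge c_0\eta\kappa$.
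\end{lemma}

\begin{proof}
Write $v=v^0$. Let $z,\tilde z$ be standard Gaussian vectors in $\RR^n$ with cross-covariance $tI$, and define numbers $\beta_j$ by
\[
\sum_i\EE\big[\partial_i\phi(z)F_i(\tilde z,v)\big]=\eta\sum_j\beta_jt^j .
\]
They do not depend on $\eta$, $N$ or $\nu$. By Mehler's formula and~\eqref{eq:Theta}, $\Theta(\phi)=\eta\sum_{j\text{ odd}}\beta_j\hat\gamma_{j+1}$. It suffices to prove $\beta_j>0$ for all odd $j$, since we may then take $c_0=\min(\beta_1,\beta_3)$.

For standard normal $Y,\tilde Y$ with correlation $t$, write
\[
[p,q]=\EE\,p(Y)q(\tilde Y)=\sum_{j\ge0}\frac{t^j}{j!}\,\EE p^{(j)}(Y)\;\EE q^{(j)}(Y).
\]
Put $a=\sum_{i\ne k}v_i^2$ and $\Delta_1=\Delta_0-v_kg(\lambda_k)$. For a student index $i\ne k$, we have $\partial_i\phi=v_kv_ig''(\lambda_k)g'(\lambda_i)$. By parity, only the term $v_kg(\tilde\lambda_k)$ of $\Delta_0(\tilde z)$ contributes to its correlation with $F_i$. For $i=k$,
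\[
\partial_k\phi=v_k^2(gg'')'(\lambda_k)+v_kg'''(\lambda_k)\Delta_1,\qquad F_k=-\eta v_k^2(gg')(\lambda_k)-\eta v_kg'(\lambda_k)\Delta_1 .
\]
The cross terms vanish because $\Delta_1$ is centred and does not involve coordinate $k$. The teacher indices contribute nothing. Altogether,
\begin{equation}
\label{eq:beta}
\sum_j\beta_jt^j=-v_k^4\,[(gg'')',gg']-v_k^2a\,[g'',g]\,[g',g']-v_k^2(a+|v^*|^2)\,[g''',g']\,[g,g].
\end{equation}

For $r>0$, differentiating $\EE e^{-r(Y+y)^2/2}=(1+r)^{-1/2}e^{-ry^2/(2+2r)}$ at $y=0$ gives
\[
p_i(r):=\EE\big[\partial_Y^{2i}e^{-rY^2/2}\big]=(-1)^i(2i-1)!!\,\frac{r^i}{(1+r)^{i+1/2}},\qquad p_i'(r)=\frac{i-r/2}{r(1+r)}\,p_i(r).
\]
The means $\EE g^{(2i+1)}(Y)=\sqrt{2/\pi}\,p_i(1)$ alternate in sign, and the even derivatives of $g$ have mean zero. So $[g'',g]$ and $[g''',g']$ have non-positive coefficients, while $[g,g]$ and $[g',g']$ have non-negative ones. The last two terms of~\eqref{eq:beta}, with their signs, thus have non-negative coefficients.

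For the first term, use $g(y)=\sqrt{2/\pi}\int_0^1ye^{-u^2y^2/2}\,du$. With $r=1+u^2$,
\[
gg'=-\frac2\pi\int_0^1\frac1r\,\partial_ye^{-ry^2/2}\,du,\qquad gg''=\frac4\pi\int_0^1\partial_re^{-ry^2/2}\,du .
\]
For $i\ge1$, the coefficient of $t^{2i-1}$ in $-[(gg'')',gg']$ is therefore
\[
\frac{8}{\pi^2(2i-1)!}\Big(\int_0^1p_i'(r)\,du\Big)\Big(\int_0^1\frac{p_i(r)}r\,du\Big).
\]
For $u<1$ we have $r<2\le2i$, so $p_i'(r)$ and $p_i(r)$ both have sign $(-1)^i$. The coefficient is strictly positive.
\end{proof}

\subsection{Deviation of the order parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\tau\le1$ and $\eta\le1$, and use the constants of Sec.~\ref{sec:upper} for the horizon~$1$. Let $\chi_s=\eta^{-1}\Psi_{kk}(\cdot,\bar v_s)$ and $\alpha=s/N$. By~\eqref{eq:Psikk}, $\sup|\nabla(\chi_s-2\phi)|\le C(\eta+\alpha)$. Lemma~\ref{l:sign} and the bound after~\eqref{eq:Theta} give
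\[
\Theta(\chi_s)\ge2c_0\eta\kappa-C\eta\kappa(\eta+\alpha).
\]
By~\eqref{eq:expansion}, there is a constant $C_1$, independent of $\eta$ and $\tau$, such that
\[
\EE\,e_0^s(\chi_s)\ge\alpha\kappa\big(2c_0\eta-C_1\eta^2-C_1\sqrt\alpha\big)-C_1/N .
\]
Set $\eta_0=\min\{1,c_0/(2C_1)\}$ and $\alpha_0=\min\{\tau,(c_0\eta/(2C_1))^2\}$. For $\eta\le\eta_0$ and $s\le N\alpha_0$,
\[
\EE\,e_0^s(\chi_s)\ge c_0\eta\kappa\,s/N-C_1/N .
\]
Equations~\eqref{eq:Omega} and~\eqref{eq:compare} now show that
\[
N\,\EE[X_{kk}^{s+1}-X_{kk}^s]\ge c_0\eta^2\kappa\,s/N-CD_N(\tau)-C/N .
\]
Sum over $s<\mu=\lfloor N\alpha_0\rfloor$, using $\EE X_{kk}^0=0$ and $\kappa\le2\Lambda$:
\[
D_N(\tau)\ge\EE X_{kk}^\mu\ge\tfrac12c_0\eta^2\alpha_0^2\,\kappa-CD_N(\tau)-C/N .
\]
Hence $D_N(\tau)\ge c\kappa-C/N$. Undoing the projection of $v$ costs only $O(1/N)$, so this holds for the original process as well.

Finally, $NQ_{kk}^0$ is a chi-squared variable with $N$ degrees of freedom, so $D_N(\tau)\ge\EE|Q_{kk}^0-1|\ge c/\sqrt N$. This absorbs the term $C/N$, and the two bounds together prove the theorem.
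\end{proof}

\section{Proof of Corollary~\ref{cor:iff}}
\label{sec:cor}

The first equivalence follows directly from Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the second, we may use the projected process of Sec.~\ref{sec:prelim}, since it agrees with the original one with probability at least $1-e^{-cN}$.

Suppose that $\kappa\to0$. For $\psi\in C_c^\infty$, the map $\Omega\mapsto\langle\psi\rangle_\Omega$ is Lipschitz. The expression inside the expectation in~\eqref{eq:gep} is thus at most $|e_0^\mu(\psi)|+C|X^\mu|$. Lemma~\ref{l:scalar} and Theorem~\ref{thm:upper} give~\eqref{eq:gep}.

Conversely, suppose that~\eqref{eq:gep} holds. Under both laws of $z$ being compared, the mean of $|z|^2$ is $|W^\mu|^2$, whose expectation is bounded. Cutting off a function of linear growth at radius $\ell$ therefore costs $O(1/\ell)$, and~\eqref{eq:gep} extends to all smooth functions of at most linear growth. The entries of $\Psi$ and $h$ are polynomials in the bounded, projected $v$ with such functions as coefficients. Writing $f$ for the vector field~\eqref{eq:ode} with projected $v$, we get
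\[
\max_{s<N\tau}\EE\,\big|N\EE_s[m^{s+1}-m^s]-f(m^s)\big|\to0 .
\]
In~\eqref{eq:lin}, $A$ and $\Gamma$ are bounded Lipschitz functions of $m$, and so is $\langle h\rangle_\Omega$. Since $\Omega_s$ is bounded, it follows that $|f(m^s)-f(m(s/N))|\le C|m^s-m(s/N)|$. As in Sec.~\ref{sec:closing}, we obtain $d_\mu\le o(1)+CN^{-1}\sum_{s<\mu}d_s$, and Gr\"onwall's lemma gives $D_N(\tau)\to0$. \qed

\end{document}
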